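\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\per}{\operatorname{per}}

\begin{document}

\begin{center}
{\sc \Large Affine Invariance Keeps Unpruned Greedy Forests from Overfitting}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The trees of a random forest are fitted greedily to the responses and are not pruned. Biau (2012) suggested that averaging alone can remove the noise such trees retain, and left open what happens when the cuts depend on the training sample. We show that in dimension $d\ge2$ a symmetry of the algorithm is enough. Take \emph{any} splitting rule which does not depend on the choice of affine coordinates and which keeps some randomness. It may use the responses in an arbitrary way. Grow every tree on the whole sample, down to one observation per leaf. Under H\"older regularity and symmetric noise, the resulting forest interpolates the data and converges at a polynomial rate. This covers CART with exhaustive search over all hyperplanes, once an arbitrarily small fixed fraction of the cuts is drawn at random. The statement is false if affine invariance is weakened to invariance under similarities. The proof rests on the non-amenability of $\mathrm{SL}_d(\R)$.
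\end{abstract}

\section{Introduction}

\subsection{Random forests}

Breiman's recipe for a random forest \cite{Bre01} is to choose each cut by optimizing a criterion on the data, to grow each tree to full size, and to average many such trees. A single tree of this kind returns the response of one observation, noise included. The common explanation of why the forest works anyway is that different trees return different observations (see Wyner et al.~\cite{Wyner}).
\medskip

Biau \cite{Biau} made this explanation quantitative in a model where the cuts are parallel to the axes and independent of the training sample. His variance bound for a forest of trees with $k_n$ leaves improves on the order $k_n/n$ by a power of $\log k_n$, so it tends to $0$ even when $k_n=n$. Klusowski \cite{Klu} sharpened the bound. Arnould, Boyer and Scornet \cite{ABS} then proved that median forests with one observation per leaf are consistent, at a logarithmic rate. No polynomial rate is possible in this setting: Lin and Jeon \cite{LJ} give a lower bound of order $(\log n)^{-(d-1)}$ for axis-parallel forests with bounded leaves whose cuts ignore the responses.
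\medskip

Section 3 of \cite{Biau} raises the question of cuts that are optimized on the training sample. The difficulty is that all trees then chase the same noise, so averaging need not cancel it. The consistency theorems we know for such forests add another form of regularization, either a limit on the size of the trees or subsampling. See \cite{SBV,Chi,KT} for axis-parallel cuts and \cite{CCK,ZLX} for oblique ones. Wager and Athey \cite{WA} combine subsampling with honesty, meaning that the responses used to cut are not used to predict. With one covariate, Chetverikov, Shaikh and Wilhelm \cite{CSW} show that deep greedy forests are inconsistent. Outside the class of forests, interpolation is known to be compatible with consistency \cite{DGK} and, with a tuned bandwidth, with optimal rates \cite{BRT}.
\medskip

In this paper we prove a polynomial rate for greedy forests with no pruning, no subsampling and no honesty. The theorem is not tied to a particular criterion. Its main hypothesis is that the splitting rule is affine invariant. This property is natural for oblique trees: exhaustive search over hyperplanes has it, and so do random hyperplane search trees \cite{DKM} and the directions used in canonical correlation forests \cite{RW}.
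\medskip

Throughout, $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d.\ with values in $[0,1]^d\times\R$, and $r(x)=\E[Y|X=x]$. The dimension $d$ is fixed, and $d\ge2$ unless stated otherwise.

\subsection{The model}

A \emph{cell} is a compact convex polytope $A\subset\R^d$ with volume $|A|>0$. We first define a purely random cut of a cell. Let $\Lambda$ be the motion-invariant measure on hyperplanes $\{z:\langle e,z\rangle=t\}$, under which $e$ is uniform on the unit sphere and $t$ has Lebesgue measure. Let $m_A$ and $\Sigma_A$ be the mean and covariance matrix of the uniform distribution on $A$, and put $T_A(z)=\Sigma_A^{-1/2}(z-m_A)$. Restrict $\Lambda$ to the hyperplanes meeting $T_AA$, normalize it, and map it back by $T_A^{-1}$. We denote the resulting probability measure by $\pi_A$. An invertible affine map $g$ carries $\pi_A$ to $\pi_{gA}$, because $T_{gA}\,g\,T_A^{-1}$ is orthogonal.
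\medskip

Fix a leaf size $\ell\ge1$. A \emph{splitting rule} is a Borel Markov kernel $\kappa(A,\mathcal D;\cdot)$. Its arguments are a cell $A$ and a finite set $\mathcal D\subset A\times\R$ of more than $\ell$ observations with distinct inputs. It returns a random hyperplane which meets the interior of $A$ and contains none of these inputs. We make two assumptions.

\begin{description}
\item[(H1) Invariance.] Let $g$ and $g'$ be invertible affine maps of $\R^d$ and of $\R$. If $H$ has law $\kappa(A,\mathcal D;\cdot)$, then $gH$ has law $\kappa(gA,(g,g')\mathcal D;\cdot)$.
\item[(H2) Randomization.] There are $p\in(0,1]$ and $M\ge1$ such that
$$\kappa(A,\mathcal D;U)\ge p\,\pi_A(U)^M$$
for all $A$, all $\mathcal D$ and all Borel sets $U$ of hyperplanes.
\end{description}

Assumption (H2) holds with $M=1$ if each node is cut at random with probability $p$, in the spirit of the random-split condition of \cite{WA}. It holds with $p=1$ if the cut is selected, by any criterion, among $M$ independent draws from $\pi_A$. In that case $M$ plays the role of the parameter \texttt{mtry}.
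\medskip

A tree starts from the root $[0,1]^d$ with all $n$ observations and is built as follows.
\begin{enumerate}
\item A node holding more than $\ell$ observations is cut according to $\kappa$, applied to its cell and to the observations in it, with fresh randomness.
\item Any other node is a leaf. It predicts the mean of its responses, or the mean of those of its parent if it is empty.
\end{enumerate}
A query point lying on a cut is routed by a fair coin. The tree is almost surely finite. Indeed, by (H2) and Fact \ref{round} below, each cut of a node containing $X_i$ and $X_j$ separates them with probability at least $p(c\|X_i-X_j\|)^M$, where $c>0$ depends only on $d$. Writing $\Theta$ for the randomness of the tree and $r_n(x,\Theta)$ for its prediction, we define the forest estimate by
$$\bar r_n(x)=\E_\Theta\left[r_n(x,\Theta)\right].$$
When $\ell=1$, we have $\bar r_n(X_i)=Y_i$ for every $i$. No parameter of the procedure depends on $n$.
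\medskip

Section 2 states the results and Section 3 discusses their mechanism and their limits. The proofs are in Section 4.

\section{Asymptotic analysis}

We start with the case where there is nothing to learn. For a simplex $\Delta$, let $N(\Delta)$ be the number of observations in $\Delta$. If $N(\Delta)>\ell$, let $f_\Delta$ be the forest estimate grown from the root $\Delta$ on these observations. Otherwise, put $f_\Delta=0$. Define
\begin{equation}\label{Z}
Z_\Delta=\frac1{|\Delta|}\int_\Delta f_\Delta(x)^2\dd x+\one_{[N(\Delta)\le\ell]}.
\end{equation}

\begin{pro}\label{noise}
Assume (H1) and (H2). Suppose that the inputs form a homogeneous Poisson process on $\Delta$ with $\E N(\Delta)=v$, and that the responses are i.i.d., independent of the inputs, with a symmetric law on $[-1,1]$. Then, for all $v>0$,
$$\E\exp\left(c\,v^{\gamma}Z_\Delta\right)\le C.$$
Here $\gamma>0$ depends only on $(d,p,M)$, and $c,C>0$ depend only on $(d,p,M,\ell)$.
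\end{pro}

Thus the noise left in the forest is polynomially small, with exponential tails, however the rule uses the responses. To pass to regression, we assume that $(X,Y)$ has a density $h(x,y)$ and that the following holds for some $\beta\in(0,1]$.

\begin{description}
\item[(H3) Regularity.] The density $h_X$ of $X$ is bounded away from $0$ and $\infty$ on $[0,1]^d$, and $r$ is $\beta$-H\"older. Given $X=x$, the noise $\varepsilon=Y-r(X)$ is symmetric, and each of its moments is bounded uniformly in $x$. Finally, for some $C$ and all $x,x'$ with $\|x-x'\|\le1/C$,
\begin{equation}\label{chi}
\int\frac{\left(h(x,y)-h(x',y)\right)^2}{h(x',y)}\dd y\le C\|x-x'\|^{2\beta}.
\end{equation}
\end{description}

For example, (H3) holds if $Y=r(X)+\sigma(X)\xi$, where $\xi$ is an independent centered Gaussian, Laplace or logistic variable, the functions $r$, $\sigma$, $h_X$ are $\beta$-H\"older, and the last two are positive. Our main result is the following.

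\begin{theo}\label{main}
There is $\alpha>0$, depending only on $(d,p,M)$, such that under (H1), (H2) and (H3),
$$\E\left[\bar r_n(X)-r(X)\right]^2\le Cn^{-\alpha\beta}.$$
Moreover, for every $k$,
$$\Pb\left(\int(\bar r_n-r)^2h_X\dd x>Cn^{-\alpha\beta}\right)=\mathcal O(n^{-k}).$$
The constants depend on the splitting rule only through $(p,M,\ell)$.
\end{theo}

The CART criterion \cite{CART}, the decrease of the within-node sum of squares, ranks cuts in the same order after any affine change of the inputs or of the responses. This gives the next corollary, in which ties are broken uniformly at random.

\begin{cor}\label{examples}
Under (H3), the conclusions of Theorem \ref{main} hold for each of the following rules, for any fixed integer $F\ge1$ and any fixed $p\in(0,1]$.
\begin{enumerate}
\item[(i)] Draw $F$ hyperplanes from $\pi_A$ and keep the best one for the CART criterion.
\item[(ii)] With probability $p$, draw the cut from $\pi_A$. Otherwise, draw $F$ normal vectors from $\mathcal N(0,\Sigma_A^{-1})$, and optimize the CART criterion over these directions and over all midpoints between consecutive projected inputs.
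\item[(iii)] With probability $p$, draw the cut from $\pi_A$. Otherwise, optimize the CART criterion over all divisions of the observations by a hyperplane, and draw the cut from $\pi_A$ conditioned on producing the best division.
\end{enumerate}
\end{cor}

Rule $(i)$ is an oblique form of the extremely randomized trees of Geurts et al.~\cite{GEW}. Rule $(ii)$ is a variant of Breiman's forests with random linear combinations \cite{Bre01}, with the inputs standardized in each cell. Rule $(iii)$ is exhaustive oblique CART with occasional random cuts.
\medskip

One might suspect that the random oblique cuts do all the work. The next proposition shows that they do not. A similarity is an isometry composed with a dilation.

\begin{pro}\label{counter}
Let $d\ge1$ and $\ell=1$. There is a rule which satisfies (H2), satisfies (H1) whenever $g$ is a similarity, and has the following property. If $X$ is uniform and $Y$ is standard Gaussian and independent of $X$, then
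$$\liminf_{n\to\infty}\E\left[\bar r_n(X)-r(X)\right]^2>0.$$
\end{pro}

Every invertible affine map of the line is a similarity, so Theorem \ref{main} is false for $d=1$.
\medskip

{\bf Remark 1}\quad Averaging $B$ independent trees, in place of the expectation over $\Theta$, adds at most $\E[\max_iY_i^2]/B\le n^{o(1)}/B$ to the risk. A polynomial number of trees therefore gives the same bound.\hfill$\blacksquare$
\medskip

{\bf Remark 2}\quad The symmetry of the noise is used only to know that $\E f_\Delta(x)=0$ in Proposition \ref{noise}. With asymmetric noise, greedy cuts can favor responses of one sign. An asymptotic bias of this kind is exhibited for $d=1$ in \cite{CSW}.\hfill$\blacksquare$

\section{Discussion}

We first give an informal account of why the group of symmetries matters. In the proof of Proposition 2.1 of \cite{Biau}, the variance of the forest is controlled by the overlap of the cells that two independent trees assign to the same point. The shape of such a cell performs a random walk on a group of diagonal matrices, and the overlap is large when the two walks end close to each other. This group is commutative. After about $\log n$ steps, the probability of such a meeting is therefore a negative power of $\log n$. For an affine invariant rule, the shape moves in $\mathrm{SL}_d(\R)$, which is not amenable when $d\ge2$. By analogy with Kesten's theorem \cite{Kesten}, one then expects a decay that is exponential in the depth, hence polynomial in $n$. A related use of matrix products describes the flattening of triangles under repeated subdivision \cite{BBC}.
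\medskip

For a greedy rule the shapes do not form a random walk. The rule sees the data and may steer every tree towards the same cells. We deal with this in two steps. First, with probability bounded below, $d+1$ consecutive cuts produce a simplex with a prescribed law. Averaging over the shape of this simplex reduces the variance of \emph{any} equivariant function of the data, linear in the responses or not (Lemma \ref{gap}). Second, whatever the rule does the rest of the time, it soon reaches a simplex whose law has bounded relative entropy with respect to a law that does not depend on the data (Lemma \ref{stop}). For the logarithm of an exponential moment, the first effect is a multiplicative gain and the second is only an additive loss. The gain wins, however small it is.
\medskip

The price of this generality is that the exponent $\alpha$ given by the proof is very small and depends on $d$. We claim neither the minimax rate nor adaptation to sparsity. The theorem also says nothing about axis-parallel forests, which satisfy neither (H1) nor (H2). Finding the true exponents of the rules in Corollary \ref{examples} is an open problem.

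\section{Proofs}

For a cell $A$, let $\rho_A$ be the law of the simplex spanned by $d+1$ independent uniform points of $A$. If $A'\subset A$, then
\begin{equation}\label{rho}
\rho_{A'}\le\left(|A|/|A'|\right)^{d+1}\rho_A.
\end{equation}
Unnumbered constants $c,C$ may change from line to line. We shall use two facts.

\begin{fact}\label{round}
Every cell satisfies $B(0,1)\subset T_AA\subset B(0,d+1)$ \cite[Theorem 4.1]{KLS}. In particular, $\rho_A(|\Delta|<\delta|A|)\to0$ as $\delta\to0$, uniformly in $A$.
\end{fact}

For the second fact, fix the data. Continue every tree indefinitely below its leaves, by cutting each further cell $A$ according to $\pi_A$. This does not change the predictions, and (H2) now holds at every node. A \emph{round} consists of $d+1$ successive levels of cuts. Let $\mathcal N_A$ be the expected counting measure of the $2^{d+1}$ cells obtained from $A$ in one round. We shall mark some nodes, using the branch above the node and auxiliary coins but never the query point. The branch of a query $x$ is stopped at its first marked node.

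\begin{fact}\label{markov}
Suppose that the branch of $x$ is almost surely stopped, at a cell $\Delta$. Let $\tilde r(x)$ be the conditional expectation of the prediction of the tree, given the stopped branch.
\begin{enumerate}
\item[(i)] The forest estimate at $x$ is the expectation of $\tilde r(x)$. The value $\tilde r(x)$ lies between the smallest and the largest response, and it equals $f_\Delta(x)$ if $N(\Delta)>\ell$.
\item[(ii)] If $x$ is uniform on the root, then $x$ is uniform on $\Delta$ given the stopped branch.
\item[(iii)] Let $\mathcal M\le\mathcal N_A$, and mark each cell at the end of a round from $A$ with probability $\mathrm d\mathcal M/\mathrm d\mathcal N_A$. For almost every $x\in A$, the cell at which $x$ is stopped in this round has the sub-probability law $\one_{[x\in\Delta]}\mathcal M(\mathrm d\Delta)$.
\end{enumerate}
\end{fact}

Statement $(i)$ is the strong Markov property. The other two hold because the marked tree does not depend on $x$. The device in $(iii)$ is borrowed from the splitting technique for Markov chains \cite{Num}. Radon--Nikodym derivatives of kernels are always taken jointly measurable.

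\subsection{Proof of Proposition \ref{noise}}

By (H1), the law of $Z_\Delta$ depends on $\Delta$ and on the intensity only through $\E N(\Delta)$. We may thus work in a fixed simplex $\Delta_0$ of volume $1$, with data $\omega$ forming a marked Poisson process of intensity $v$ on $\R^d$. Put $\rho=\rho_{\Delta_0}$. We shall prove that
\begin{equation}\label{goal}
\E\exp\left(\lambda(v)Z_{\Delta_0}\right)\le e^K,\qquad\mbox{where }\lambda(v)=(v/v_0)^\gamma,
\end{equation}
for suitable constants $K\ge1$, $\gamma$ and $v_0$.

\paragraph{Step 1: Choice of the constants.}
Let $c_0$ and $C_0$ be the constants of technical Lemma \ref{stop}. Set
$$D=\log(2C_0)+\frac{4(d+2)C_0}{c_0},\qquad D_1=4(D+1),\qquad\eta=\frac{e^{-78D_1}}{27D_1}.$$
Let $\nu$ be the measure on $\mathrm{SL}_d(\R)$ given by technical Lemma \ref{gap} for this $\eta$, and let $R$ bound the operator norm on its support.

Let $B_1$ and $B_2$ be the images of $\Delta_0$ under the homotheties of ratio $1/4$ centered at two different vertices. The barycentric coordinate of the first vertex is at least $3/4$ on $B_1$ and at most $1/4$ on $B_2$. Therefore
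\begin{equation}\label{miss}
\mbox{no translate of }\tfrac14\Delta_0\mbox{ meets both }B_1\mbox{ and }B_2.
\end{equation}
For $i=1,2$, fix a closed ball $Q_i$ in the interior of $B_i$. Let $\mu_i$ be the law of the simplex
$$\Delta=b+\delta LS,$$
where $b$, $L$ and $S$ are independent, $b$ is uniform on $Q_i$, and $L$ has law $\nu$. The simplex $S$ is spanned by $d+1$ uniform points of the unit ball, conditioned on its volume exceeding its median value. Let $Q_i'$ be the ball concentric with $Q_i$ whose radius is smaller by $\delta R$. We take $\delta$ so small that $\Delta\subset B_i$ always and $\mu_i(\Delta\not\subset Q_i')\le\eta$. Since $L$ preserves volume, there are $c_1\in(0,1)$ and $C_1\ge1$ such that
$$|\Delta|\ge c_1\quad\mu_i\mbox{-a.s.},\qquad\mu_i\le C_1\rho.$$
Let $a$ be the constant of technical Lemma \ref{burst} for $\tau=\eta c_1/C_1$, and set
$$q=\min\left(ac_1/C_1,\,1/78\right),\qquad K=D_1/q.$$
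Choose $\gamma\in(0,c_0/2]$ so that
\begin{equation}\label{gamma}
C_0^{\gamma/c_0}\le1+q/4\quad\mbox{and}\quad c_1^{-\gamma}\le2.
\end{equation}
All these quantities depend only on $(d,p,M)$. Finally, let $P_v$ be the probability that a Poisson variable with mean $c_1v$ is at most $\ell$. Choose $v_0\ge1$ so that $6vP_v\le\eta D_1$ for all $v\ge v_0$.
\medskip

Since $0\le Z_{\Delta_0}\le1$, inequality (\ref{goal}) holds for $v\le v_0$. By induction over dyadic ranges, it is enough to prove it for a given $v>v_0$, assuming it for all intensities at most $v/2$. Write $\lambda=\lambda(v)$ and $\lambda_\Delta=\lambda(v|\Delta|)$. The induction hypothesis and Jensen's inequality give
\begin{equation}\label{IH}
\E e^{t\lambda_\Delta Z_\Delta}\le e^{tK}\quad\mbox{and}\quad\lambda_\Delta\E Z_\Delta\le K
\end{equation}
for every fixed simplex with $|\Delta|\le1/2$ and every $t\in[0,1]$.

\paragraph{Step 2: An inequality valid for every data set.}
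Fix $\omega$ and $i\in\{1,2\}$. For $x\in\Delta_0$, put
$$\mu_{i,x}(\mathrm d\Delta)=\frac{\one_{[x\in\Delta]}}{|\Delta|}\,\mu_i(\mathrm d\Delta),\qquad F_i(x)=\int f_\Delta(x)\,\mu_{i,x}(\mathrm d\Delta).$$
If $x\in Q_i'$, the change of variable $b=x-\delta Lz$ shows that
\begin{equation}\label{palm}
|Q_i|\,\mu_{i,x}\mbox{ is the law of }x+\delta L(S-z),\quad\mbox{with $z$ uniform on }S.
\end{equation}

Lemma \ref{burst} provides a function $u$ with values in $[0,1]$ such that
$$\mathcal N_{\Delta_0}\ge au\rho\ge\frac{qu}{|\Delta|}\,\mu_i,\qquad\int(1-u)\dd\mu_i\le\eta,\qquad\int(1-u)\dd\mu_{i,x}\le\eta.$$
At the end of the first round, mark cells according to the measure $qu\mu_i/|\Delta|$. We call such a stop \emph{early}. By Fact \ref{markov}, the branch of $x$ stops early with sub-probability law $qu\mu_{i,x}$. Stop all other branches as in Lemma \ref{stop}, which marks nothing in the first round. For $x$ uniform on $\Delta_0$, let $m_i$ be the sub-probability law of the simplex reached by these later stops. With $m^\star$ as in that lemma,
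\begin{equation}\label{mass}
m_i\le m^\star\quad\mbox{and}\quad1-q\le\int\mathrm dm_i\le1-q/2.
\end{equation}

Assume first that $N(\Delta_0)>\ell$. Let $\E_\Theta$ and $\Pb_\Theta$ include the auxiliary coins. We apply Jensen's inequality after merging all early stops into a single outcome:
\begin{equation}\label{jensen}
f_{\Delta_0}(x)^2\le\frac{\left(\E_\Theta[\tilde r(x)\one_{\rm early}]\right)^2}{\Pb_\Theta({\rm early})}+\E_\Theta\left[\tilde r(x)^2\one_{\rm later}\right],
\end{equation}
with $0/0=0$. By Fact \ref{markov},
$$|\tilde r(x)-f_\Delta(x)|\le\one_{[N(\Delta)\le\ell]}\quad\mbox{and}\quad\tilde r(x)^2\le f_\Delta(x)^2+\one_{[N(\Delta)\le\ell]}.$$
Hence the integral over $x$ of the last term in (\ref{jensen}) is at most $\int Z_\Delta\dd m_i$.

Consider now the first term. If $x\in Q_i'$, then $\mu_{i,x}$ has mass $1/|Q_i|\ge1$, so the denominator is at least $q/(2|Q_i|)$. Also,
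$$\left|\E_\Theta[\tilde r(x)\one_{\rm early}]\right|\le q\left(|F_i(x)|+\int(1-u)|f_\Delta(x)|\dd\mu_{i,x}+\mu_{i,x}(N\le\ell)\right).$$
By the Cauchy--Schwarz inequality, the first term is then at most
$$6q\left(|Q_i|F_i(x)^2+\eta\int f_\Delta(x)^2\dd\mu_{i,x}+\mu_{i,x}(N\le\ell)\right).$$
If $x\notin Q_i'$, we simply bound it by $\E_\Theta[\tilde r(x)^2\one_{\rm early}]$. Integrating over $x$, we obtain
\begin{equation}\label{rec}
Z_{\Delta_0}\le qW_i+\int Z_\Delta\dd m_i,
\end{equation}
where
$$W_i=6|Q_i|\int_{Q_i'}F_i^2\dd x+6\mu_i(N\le\ell)+6\eta\int Z_\Delta\dd\mu_i+\int_{\Delta\not\subset Q_i'}Z_\Delta\dd\mu_i.$$
If $N(\Delta_0)\le\ell$, then every $Z_\Delta$ equals $1$ and $W_i\ge6$, so (\ref{rec}) follows from (\ref{mass}). Note that \emph{$W_i$ depends only on the observations in $B_i$}.

\paragraph{Step 3: The early stops contribute little.}
We claim that $V=q\lambda W_i$ satisfies
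\begin{equation}\label{small}
\E e^V\le2.
\end{equation}
By (\ref{gamma}), we have $\lambda\le2\lambda_\Delta$ on the support of $\mu_i$. So (\ref{IH}) gives $\E Z_\Delta\le2K/\lambda$ there.

For fixed $S$ and $z$, put $\Psi(\omega)=f_{\delta(S-z)}(0)$. By (H1), $\Psi$ changes sign when all responses do, so $\E\Psi=0$. By (H1) again, $f_{\delta L(S-z)}(0)=\Psi(L^{-1}\omega)$. Let $x\in Q_i'$. We use (\ref{palm}), translation invariance, Jensen's inequality over $(S,z)$, and Lemma \ref{gap}:
$$\E\left[|Q_i|F_i(x)\right]^2\le\eta\,\E_{S,z}\E\left[f_{\delta S}(\delta z)^2\right]\le\eta\,\E_S\E Z_{\delta S}\le\frac{2\eta K}\lambda.$$
It follows that $\E W_i\le26\eta K/\lambda+6P_v$. Since $qK=D_1$ and $q\lambda\le v$, we get
$$\E V\le27\eta D_1.$$

Next, $|Q_i|F_i(x)^2\le\int f_\Delta(x)^2\dd\mu_{i,x}$ on $Q_i'$, so $W_i\le13\int Z_\Delta\dd\mu_i$. Hence $3V\le78q\int\lambda_\Delta Z_\Delta\dd\mu_i$. As $78q\le1$, Jensen's inequality and (\ref{IH}) yield $\E e^{3V}\le e^{78D_1}$. Therefore
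$$\E e^V\le1+\E\left[Ve^V\right]\le1+(\E V)^{1/2}\left(\E e^{3V}\right)^{1/2}\le2,$$
by the choice of $\eta$. This proves (\ref{small}).

\paragraph{Step 4: The cost of looking at the data.}
Fix $\omega$ again. Let $j$ be an index with $W_j=\min(W_1,W_2)$. Write $s=1/|\Delta|$, so that $\lambda=s^\gamma\lambda_\Delta$, and put
$$\theta=\int s^\gamma\dd m_j,\qquad\hat m=s^\gamma m_j/\theta.$$
By (\ref{mass}), Lemma \ref{stop} and (\ref{gamma}),
$$\frac12\le\theta\le1-\frac q2+\int(s^\gamma-1)\dd m^\star\le1-\frac q2+C_0^{\gamma/c_0}-1\le1-\frac q4.$$
Thus the probability measure $\hat m$ satisfies $\hat m\le2s^{c_0/2}m^\star$ and $\mathrm d\hat m/\mathrm d\rho\le2C_0s^{d+2}$. Since $\log s\le(2/c_0)s^{c_0/2}$, this gives
\begin{equation}\label{KL}
\int\log\frac{\mathrm d\hat m}{\mathrm d\rho}\dd\hat m\le\log(2C_0)+\frac{4(d+2)}{c_0}\int s^{c_0}\dd m^\star\le D.
\end{equation}

Let $\mathcal G$ be the set of simplices in $\Delta_0$ which have volume at most $1/2$ and miss $B_1$ or $B_2$. By Lemma \ref{stop} and (\ref{miss}), $\hat m$ is carried by $\mathcal G$. For $\Delta\in\mathcal G$, let $i(\Delta)$ be the first index $i$ such that $\Delta\cap B_i=\emptyset$, and set
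$$G(\Delta)=q\lambda W_{i(\Delta)}+(1-q/4)\lambda_\Delta Z_\Delta.$$
We have $W_j\le W_{i(\Delta)}$. So (\ref{rec}), applied with the index $j$, gives $\lambda Z_{\Delta_0}\le\int G\dd\hat m$. By Jensen's inequality (this is the Gibbs variational principle),
$$\int\left(G-\log\frac{\mathrm d\hat m}{\mathrm d\rho}\right)\mathrm d\hat m\le\log\int_{\mathcal G}e^G\dd\rho.$$
Together with (\ref{KL}), this shows that for every $\omega$,
$$e^{\lambda Z_{\Delta_0}}\le e^D\int_{\mathcal G}e^{G(\Delta)}\rho(\mathrm d\Delta).$$

Neither $\rho$ nor $\mathcal G$ depends on the data. For a fixed $\Delta\in\mathcal G$, the two terms of $G(\Delta)$ are functions of the Poisson process on disjoint sets, so they are independent. Taking expectations and using (\ref{small}) and (\ref{IH}), we conclude that
$$\E e^{\lambda Z_{\Delta_0}}\le2e^De^{(1-q/4)K}\le e^K,$$
because $qK/4=D+1$. This completes the induction.\hfill$\blacksquare$

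\subsection{Proof of Theorem \ref{main}}

We stop the trees at simplices which hold many observations, but on which the data are hard to distinguish from pure noise. Keep $c_0$, $C_0$ and $\gamma\le c_0/2$ as above, and put
$$b=\min\left(\frac14,\frac{c_0}{4\log C_0}\right),\qquad\zeta=b\beta,\qquad t_n=n^{-\zeta\gamma/2},\qquad T_n=t_n^{-1/4}.$$
We may assume that $n$ is large. Write $\rho=\rho_{[0,1]^d}$. Call a simplex $\Delta\subset[0,1]^d$ \emph{good} if
$$n^\zeta\le n|\Delta|\le n^{2\zeta}\quad\mbox{and}\quad\diam\Delta\le\sqrt d\,n^{-b}.$$

\paragraph{Step 1: Most branches reach a good simplex.}
Fix the data and let $x$ be uniform on the cube. Repeated use of Lemma \ref{stop} gives nested simplices $\Delta_1\supset\Delta_2\supset\cdots$ on the branch of $x$, with
$$\diam\Delta_j\le\sqrt d\,4^{-j},\qquad|\Delta_j|\le4^{-dj},\qquad\E_{x,\Theta}|\Delta_j|^{-c_0}\le C_0^j.$$
Let $J$ be the first $j$ such that $n|\Delta_j|\le n^{2\zeta}$. Then $J\le\log n$. Let $m$ be the law of $\Delta_J$.

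If $J\le b\log n$, then $|\Delta_{\lfloor b\log n\rfloor}|\le n^{-1/2}$. By Markov's inequality, this has probability at most $C_0^{b\log n}n^{-c_0/2}\le n^{-c_0/4}$. If $n|\Delta_J|<n^\zeta$, then one of the first $\log n$ steps divides the volume by more than $n^\zeta$. This has probability at most $C_0n^{-\zeta c_0}\log n$. Outside these two events $\Delta_J$ is good, so
\begin{equation}\label{notgood}
m(\Delta\mbox{ is not good})\le Ct_n.
\end{equation}
Moreover, by Lemma \ref{stop} and (\ref{rho}), the law of each $\Delta_j$ has density at most $C_0|\Delta|^{-(d+1)}$ with respect to $\rho$. Summing over $j\le\log n$, we find
\begin{equation}\label{dom}
m\le C_0n^{d+2}\rho\quad\mbox{on the set of good simplices}.
\end{equation}
Both bounds hold for every data set.

\paragraph{Step 2: A fixed good simplex.}
Let $\Delta$ be good, with centroid $x_\Delta$. Replace each response in $\Delta$ by $(Y_i-r(x_\Delta))/T_n$, and delete the observations for which this value is outside $[-1,1]$. Let $Z_\Delta'$ be the quantity (\ref{Z}) computed from the modified data.

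Suppose first that the original data in $\Delta\times\R$ form a Poisson process with intensity $\phi_0(x,y)=nh(x_\Delta,y)$. The modified data then satisfy the assumptions of Proposition \ref{noise}, with $v\ge cn^\zeta$. Hence the event $[Z_\Delta'>t_n]$ has probability at most $C\exp(-cn^{\zeta\gamma/2})$.

Consider next the Poisson process with intensity $\phi_1(x,y)=nh(x,y)$. On $\Delta\times\R$, its likelihood ratio with respect to the first process has second moment
$$\exp\left(\int_{\Delta\times\R}\frac{(\phi_1-\phi_0)^2}{\phi_0}\right)\le\exp\left(Cn|\Delta|(\diam\Delta)^{2\beta}\right)\le C,$$
by (\ref{chi}) and the choice of $\zeta$. By the Cauchy--Schwarz inequality, the same probability bound holds for this process, with other constants. Finally, our sample is this process conditioned on having $n$ points in $[0,1]^d\times\R$, an event of probability at least $1/(e\sqrt n)$. Thus, uniformly over good simplices,
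$$\Pb(Z_\Delta'>t_n)\le C\sqrt n\exp\left(-cn^{\zeta\gamma/2}\right).$$

\paragraph{Step 3: Conclusion.}
Let $\mathcal E_n$ be the event that
$$\max_i|\varepsilon_i|\le T_n/2\quad\mbox{and}\quad\rho(\Delta\mbox{ is good and }Z_\Delta'>t_n)\le n^{-d-3}.$$
By the moment assumption, Step 2, Fubini's theorem and Markov's inequality, $\Pb(\mathcal E_n^c)=\mathcal O(n^{-k})$ for every $k$.

On $\mathcal E_n$, we have $|Y_i-r(x)|\le T_n$ for all $i$ and $x$, so no observation is deleted in Step 2. Apply Fact \ref{markov} at $\Delta_J$. We always have $|\tilde r(x)-r(x)|\le T_n$. If $\Delta_J=\Delta$ is good, then (H1) and the H\"older condition give
$$\frac1{|\Delta|}\int_\Delta(\tilde r-r)^2\dd x\le2T_n^2Z_\Delta'+Cn^{-2\zeta}.$$
By Jensen's inequality, (\ref{notgood}) and (\ref{dom}), on $\mathcal E_n$,
$$\int(\bar r_n-r)^2\dd x\le CT_n^2t_n+2T_n^2\left(t_n+C_0/n\right)+Cn^{-2\zeta}\le Ct_n^{1/2}.$$
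Since $h_X$ is bounded, this is the second statement of the theorem, with $\alpha=b\gamma/4$. The loss never exceeds $(\max_i|\varepsilon_i|+2\sup|r|)^2$, whose second moment is $\mathcal O(n)$. The first statement follows by the Cauchy--Schwarz inequality.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{counter}}

Put $\theta=1/(2d)$ and take $p>0$ with $2p+2^{-\theta}<1$. With probability $p$, the rule draws its cut from $\pi_A$. Otherwise, it picks uniformly a longest segment of $A$ and halves the volume of $A$ by a cut orthogonal to that segment. (If this cut contains an input, an event of probability $0$, it draws from $\pi_A$ instead.) This rule satisfies (H2) and is invariant under similarities. It ignores the data, so in this proof we continue the tree below its leaves with the same rule.
\medskip

Let $\per(A)$ be the surface area of $A$. The cell $A$ contains the two cones which have the halving section as base and the ends of the segment as apexes. The section therefore has area at most $d|A|/\diam A\le d|A|^{1-1/d}$. Also, by convexity, each child of $A$ has surface area at most $\per(A)$, whatever the cut.

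Let $v=1/(2n)$. Let $P_k$ and $V_k$ be the expected sums of $\per(A)|A|^\theta$ and of $|A|^{1-\theta}$ over the cells of depth $k$ with $|A|\ge v$. The two bounds above give
$$P_{k+1}\le\left(2p+2^{-\theta}\right)P_k+2dV_k.$$
The branch of a uniform point spends on average at most $1/(1-p)$ steps in each range of volumes $(2^{-j-1},2^{-j}]$. Hence $\sum_kV_k\le Cv^{-\theta}$, and so $\sum_kP_k\le Cv^{-\theta}$.

Stop each branch at its first cell of volume less than $v$. The cells of the resulting partition have expected total surface area at most $2v^{-\theta}\sum_kP_k\le Cn^{1/d}$. For any cell $A$, the set $\{x\in A:x+z\notin A\}$ has volume at most $\|z\|\per(A)$. Thus, if $\|z\|\le cn^{-1/d}$, the points $X$ and $X+z$ lie in the same cell with probability at least $1/2$.
\medskip

Write $\bar r_n(x)=\sum_iw_i(x)Y_i$, with nonnegative weights that do not depend on the responses. A tree predicts $Y_1$ at $x$ if the stopped cell of $x$ contains $X_1$ and no other input. This cell avoids $X_2,\dots,X_n$ with probability at least $1/2$. Consequently, for $\|z\|\le cn^{-1/d}$,
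$$\int\E\left[w_1(x)\,|\,X_1=x+z\right]\mathrm dx\ge\frac14,$$
where the integral is over those $x$ for which $x$ and $x+z$ are in the cube. By Jensen's inequality,
$$\E\left[\bar r_n(X)^2\right]=n\,\E\left[w_1(X)^2\right]\ge\frac n{16}\left|B(0,cn^{-1/d})\right|,$$
which is a positive constant.\hfill$\blacksquare$

\subsection{Some technical results}

The first two lemmas use only (H2). They hold for every fixed data set, and their constants do not depend on it.

\begin{lem}\label{burst}
For every $\tau>0$ there is $a\in(0,1]$, depending only on $(d,p,M,\tau)$, with the following property. For every cell $A$, there is a function $u$ with values in $[0,1]$ such that
$$\mathcal N_A\ge au\rho_A\quad\mbox{and}\quad\int(1-u)\dd\rho_A\le\tau.$$
\end{lem}

\noindent{\bf Proof of Lemma \ref{burst}}\quad We work in coordinates where $B(0,1)\subset A\subset B(0,d+1)$. By Fact \ref{round}, there is $\delta=\delta(d,\tau)>0$ such that $\rho_A(|\Delta|<\delta)\le\tau/2$. Let $\mathcal N^0$ be the analogue of $\mathcal N_A$ when every cell $A'$ is cut according to $\pi_{A'}$. We first show that
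\begin{equation}\label{pure}
\mathcal N^0\ge c_2\one_{[|\Delta|\ge\delta]}\,\rho_A
\end{equation}
for some $c_2=c_2(d,\delta)\in(0,1]$.

Let $\Delta$ lie in the interior of $A$, with $|\Delta|\ge\delta$, and let $H_0,\dots,H_d$ be the hyperplanes of its facets. Cutting $A$ successively by these hyperplanes, and keeping each time the side that contains $\Delta$, produces $\Delta$ in one round. Each intermediate cell $A'$ lies in $B(0,d+1)$ and has volume at least $\delta$. The eigenvalues of $\Sigma_{A'}$ are therefore bounded above and below in terms of $(d,\delta)$. Affine maps with such bounds distort $\Lambda$ by a bounded factor, so $\pi_{A'}\ge c\Lambda$ on the hyperplanes meeting $A'$. Finally, the map from the vertices of a nondegenerate simplex to its facet hyperplanes is a diffeomorphism onto its image. Its Jacobian is bounded below on the compact set of simplices in $B(0,d+1)$ with volume at least $\delta$. This proves (\ref{pure}).
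\medskip

We return to the actual rule. Let $\tau'\in(0,1)$ and $t=p(\tau')^M$. At a node $A'$, let $w$ be the density of the part of the law of the cut that is absolutely continuous with respect to $\pi_{A'}$. Call a cut \emph{exceptional} if $w<t$. Apply (H2) to the set of exceptional cuts, with a $\pi_{A'}$-null set carrying the singular part removed. This gives $p\,\pi_{A'}(w<t)^M\le t$, that is, $\pi_{A'}(w<t)\le\tau'$.

Let $\mathcal N'$ be the part of $\mathcal N^0$ coming from branches with no exceptional cut. Then $\mathcal N_A\ge t^{d+1}\mathcal N'$, and $\mathcal N^0-\mathcal N'$ has mass at most $(d+1)2^{d+1}\tau'$. Write the minimum of $\mathcal N'$ and of the right-hand side of (\ref{pure}) as $c_2u\rho_A$. Then
$$\int(1-u)\dd\rho_A\le\frac\tau2+\frac{(d+1)2^{d+1}\tau'}{c_2}.$$
It remains to take $\tau'$ small enough and $a=c_2t^{d+1}$.\hfill$\blacksquare$

\begin{lem}\label{stop}
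There are $c_0\in(0,1)$ and $C_0\ge2$, depending only on $(d,p,M)$, with the following property. Below any cell $A$ one can mark nodes, none of them in the first round, so that the branch of a uniform point of $A$ almost surely stops at a simplex $\Delta$ contained in a translate of $\frac14A$. With $s=|A|/|\Delta|$, the law $m^\star$ of $\Delta$ satisfies
$$\frac{\mathrm dm^\star}{\mathrm d\rho_A}\le C_0s^{d+1}\quad\mbox{and}\quad\int s^{c_0}\dd m^\star\le C_0.$$
\end{lem}

\noindent{\bf Proof of Lemma \ref{stop}}\quad Put $\tau=4^{-d(d+1)}/3$, and choose $\delta>0$ so that $\rho_{A'}(|\Delta|<\delta|A'|)\le\tau$ for all cells $A'$. Consider a round other than the first, starting at $A'$. Let $\mathcal S$ be the set of simplices of volume at least $\delta|A'|$ which lie in the image of $A'$ under the homothety of ratio $1/4$ about its centroid. Then $\rho_{A'}(\mathcal S)\ge2\tau$, and each element of $\mathcal S$ lies in a translate of $\frac14A$.

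With $a$ and $u$ from Lemma \ref{burst}, mark cells at the end of this round according to $au\one_{\mathcal S}\rho_{A'}$. A uniform point of $A'$ is stopped with probability
$$\int_{\mathcal S}au\,\frac{|\Delta|}{|A'|}\dd\rho_{A'}\ge a\delta\tau=:q_0.$$
So the total number $J$ of rounds satisfies $\Pb(J\ge j)\le(1-q_0)^{j-2}$ for $j\ge2$. By (\ref{rho}), each round after the first, once started, contributes at most $s^{d+1}$ to the density of $m^\star$ with respect to $\rho_A$. The expected number of such rounds is at most $1/q_0$, which gives the first bound.

Let $A_k$ be the cell of depth $k$ containing the uniform point. There are $2^k$ cells of depth $k$, so $\E[|A|/|A_k|]=2^k$. By H\"older's inequality,
$$\int s^{c_0}\dd m^\star\le\sum_{j\ge2}2^{c_0j(d+1)}(1-q_0)^{(j-2)(1-c_0)}.$$
This sum is finite for $c_0$ small enough.\hfill$\blacksquare$
\medskip

The last lemma is where $d\ge2$ is essential. It is a classical type of estimate, and its second half follows the majorization principle of Herz \cite{Herz}. We include the proof for completeness.

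\begin{lem}\label{gap}
For every $\eta>0$ there is a compactly supported probability measure $\nu$ on $\mathrm{SL}_d(\R)$ with the following property. Let $\omega$ be any homogeneous Poisson process on $\R^d$ with i.i.d.\ marks, on which matrices act by moving the positions. For every bounded measurable $\Psi$ with $\E\Psi(\omega)=0$,
$$\E\left[\int\Psi(L^{-1}\omega)\,\nu(\mathrm dL)\right]^2\le\eta\,\E\left[\Psi(\omega)^2\right].$$
\end{lem}

\noindent{\bf Proof of Lemma \ref{gap}}\quad Let $e$ be uniform on the unit sphere. For $\Gamma\in\mathrm{SL}_d(\R)$, put $\Xi(\Gamma)=\E\|\Gamma e\|^{-d/2}$. Computing the volume of $\{z:\|\Gamma z\|\le1\}$ in polar coordinates gives $\E\|\Gamma e\|^{-d}=1$. In particular, $\Xi\le1$. Take $\Gamma=\mathrm{diag}(t,1/t,1,\dots,1)$. As $t\to\infty$, the variable $\|\Gamma e\|^{-d/2}$ tends to $0$ almost surely and stays bounded in $L^2$. We may therefore fix $t$ so that $\Xi(\Gamma)\le\eta$.

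Let $\nu$ be the law of $O_1\Gamma O_2$, where $O_1$ and $O_2$ are independent uniform rotations. The function $w(z)=\|z\|^{-d/2}$ satisfies
$$\int w(Lz)\dd\nu=\Xi(\Gamma)w(z)\le\eta w(z),\qquad\int w(L^{-1}z)\dd\nu=\Xi(\Gamma^{-1})w(z)\le w(z).$$
For a nonnegative $\phi\in L^2(\R^d)$, the Cauchy--Schwarz inequality and the substitution $z\mapsto Lz$ then give
\begin{equation}\label{schur}
\int\left[\int\phi(L^{-1}z)\dd\nu\right]^2\mathrm dz\le\iint w(z)\frac{\phi(L^{-1}z)^2}{w(L^{-1}z)}\dd\nu\dd z\le\eta\int\phi^2\dd z.
\end{equation}

We now use the Fock space identity for Poisson processes \cite[Theorem 1.1]{LP}. For a marked point $\mathbf z$, put $D_{\mathbf z}\Psi(\omega)=\Psi(\omega\cup\{\mathbf z\})-\Psi(\omega)$, and let $\psi_k(\mathbf z_1,\dots,\mathbf z_k)=\E[D_{\mathbf z_1}\cdots D_{\mathbf z_k}\Psi(\omega)]$. The identity states that, for every square integrable $\Psi$,
$$\operatorname{Var}\Psi(\omega)=\sum_{k\ge1}\frac{\|\psi_k\|^2}{k!},$$
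where the norms are those of $L^2$ for the powers of the intensity measure.

Since $L^{-1}\omega$ has the same law as $\omega$, the averaged functional is centered, and its $k$-th kernel is
$$\bar\psi_k(\mathbf z_1,\dots,\mathbf z_k)=\int\psi_k(L^{-1}\mathbf z_1,\dots,L^{-1}\mathbf z_k)\,\nu(\mathrm dL).$$
Let $\phi(z)$ be the $L^2$ norm of $\psi_k$ in all its variables except the position $z$ of $\mathbf z_1$. By Minkowski's inequality, and because $L$ preserves volume, the corresponding norm of $\bar\psi_k$ is at most $\int\phi(L^{-1}z)\dd\nu$. So (\ref{schur}) gives $\|\bar\psi_k\|^2\le\eta\|\psi_k\|^2$. Summing over $k$ ends the proof.\hfill$\blacksquare$

\end{document}
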